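\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\gV}{\nabla V}
\newcommand{\kk}{\mathcal K}
\newcommand{\ki}{\mathcal K_\infty}
\newcommand{\kl}{\mathcal{KL}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\title{Input to state stability of gradient flows with momentum\\
and other strictly passive filters, for tame loss functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Consider a coercive loss with a locally Lipschitz gradient and a single
critical point, on an open subset of Euclidean space. Sontag proved that its
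gradient flow is input to state stable (ISS) with respect to gradient errors
if the norm of the gradient is also coercive. We extend this theorem to flows
in which the estimated gradient first passes through a strictly passive linear
filter with unit steady-state gain, such as the heavy ball with any constant
mass. The extension holds for tame losses, meaning those that are definable in
an o-minimal structure and whose gradient has a Lipschitz constant that grows
subexponentially with the level of the loss. All semialgebraic losses are tame.
For tame losses we also show that the threshold on the size of tolerable errors
is exactly the same for every such filter as for the gradient flow. This applies
to the linear quadratic regulator. Some hypothesis beyond Sontag's is needed:
we construct a smooth loss satisfying the global Polyak--\L{}ojasiewicz
inequality for which the heavy ball is not ISS, even for small errors, for any
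positive mass.
\end{abstract}

\section{Introduction}

Let $V$ be a function on an open set $\X\subseteq\R^n$, with a locally Lipschitz
gradient, compact sublevel sets, and no critical point other than its minimizer.
If its gradient is known only up to an error, the gradient flow becomes
\begin{equation}\label{eq:gradient}
\dot x=-\gV(x)+B(x)u,
\end{equation}
where $B$ is bounded and locally Lipschitz. (We absorb the learning rate into
$V$.) The main theorem of \cite{S22} says that (\ref{eq:gradient}) is input to
state stable (ISS) when the number
\[
\mu:=\liminf_{V(x)\to\infty}|\gV(x)|
\]
is infinite. When $0<\mu<\infty$, an ISS estimate still holds for small
inputs \cite{CJS24}.

A gradient estimate is often averaged or filtered before it is used. This leads
to the system
\begin{equation}\label{eq:filtered}
\dot z=Fz+Gf,\qquad \dot x=Hz+Jf,\qquad f=-\gV(x)+B(x)u .
\end{equation}
The trivial filter $\dot x=f$ gives (\ref{eq:gradient}). A first order low-pass
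filter with time constant $\tau>0$, and $B=I$, gives Polyak's heavy
ball \cite{P64}:
\begin{equation}\label{eq:hb}
\tau\ddot x+\dot x=-\gV(x)+u .
\end{equation}
We ask whether the theorem of \cite{S22} holds for all strictly passive filters
with unit steady-state gain. The closest result is that of Cui, Jiang and
Sontag \cite{CJS25}. They treat the heavy ball with stochastic noise, assuming
either a globally Lipschitz gradient or a suitably tuned step size.

The difficulty is that the energy $V+\tau|\dot x|^2/2$ of (\ref{eq:hb}) has
derivative $u\cdot\dot x-|\dot x|^2$, which does not contain $\gV$. A large
gradient may only produce a fast vibration with small velocity, and a small
input can sustain such a vibration. Theorem~\ref{th:counter} shows that this
can destroy ISS, even under the global Polyak--\L{}ojasiewicz inequality.

We prove that it cannot do so if $V$ is \emph{tame}, that is, definable in an
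o-minimal structure and such that the Lipschitz constant of $\gV$ on
$\{V\le e\}$ is $\exp(o(e))$. This includes all polynomial and rational losses.
For a tame loss and any filter of the above class:
\begin{itemize}
\item system (\ref{eq:filtered}) is ISS if $\mu=\infty$
(Theorem~\ref{th:iss}, which also contains the theorem of \cite{S22});
\item for $B=I$, the supremum of the input bounds under which an ISS estimate
holds is exactly $\mu$ (Theorem~\ref{th:margin});
\item if $B=I$, $\mu=\infty$ and $V$ is semialgebraic, the asymptotic gain is at
most a constant times that of the gradient flow, plus a quadratic term. For the
heavy ball this is sharp up to a constant factor (Theorem~\ref{th:gain}).
\end{itemize}
No convexity is assumed, and the filter does not have to be fast or adapted to
$V$.

The proofs use vector fields that play for $V$ the role that the radial field
plays for a homogeneous function. O-minimality provides such fields on finite
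sets of bounded cardinality. A selection theorem of Fefferman and
Shvartsman \cite{FS} then provides them on whole sublevel sets.

\section{Tame loss functions on open subsets}

We place the minimizer at $0\in\X$, take the minimum value to be $0$, and write
gradients as columns. As in \cite{S22}, a \emph{size function} is a continuous
function that vanishes at the origin, is positive elsewhere, and has compact
sublevel sets.

\begin{definition}
A \emph{loss} is a $C^1$ size function $V:\X\to\R$ such that $\gV$ is locally
Lipschitz and vanishes only at $0$. It is a \emph{proper loss} if $\mu=\infty$.
\end{definition}

Thus $V$ is a proper loss exactly when $|\gV|$ is also a size function, which
is the definition in \cite{S22}. For $e>0$ let
\[
S_e:=\{V\le e\},\qquad R(e):=\max_{x\in S_e}|x|,\qquad
g(e):=\min_{V(x)=e}|\gV(x)|,
\]
and let $\Lambda(e)$ be the least Lipschitz constant of $\gV$ on $S_e$. The
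functions $R$, $g$, $\Lambda$ are finite and positive, and $R$ and $\Lambda$ are
nondecreasing.

An \emph{o-minimal structure} is a collection of subsets of the spaces $\R^k$,
called \emph{definable} sets, that contains the semialgebraic sets, is closed
under Boolean operations, products and projections, and whose members in $\R$
are finite unions of points and intervals \cite{vdD}. A map is definable if its
graph is. The structure is \emph{polynomially bounded} if every definable
function $\R\to\R$ is eventually bounded by a polynomial. The semialgebraic sets
form such a structure. There are also o-minimal structures in which $\exp$ and
$\log$ are definable \cite{W}.

\begin{definition}
A loss $V$ is \emph{tame} if it is definable in some o-minimal structure and
$\log\Lambda(e)=o(e)$ as $e\to\infty$.
\end{definition}

If $V$ is definable, so are $\gV$, $R$, $g$ and $\Lambda$. Hence the condition
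on $\Lambda$ is automatic in a polynomially bounded structure.

By an \emph{end} we mean one of the limits $e\to0^+$ and $e\to\infty$. We use
four facts, of which the first two are the monotonicity theorem and definable
choice \cite{vdD}.
\begin{itemize}
\item[(O1)] Near an end, a definable function of $e$ is $C^1$ and monotone, so
it has a limit in $[-\infty,\infty]$. Its derivative is definable.
\item[(O2)] A definable family of nonempty sets has a definable selection.
\item[(O3)] If $\varphi$ is definable and bounded near an end, then
$e\varphi'(e)\to0$ there. Indeed, the limit exists by (O1), and a nonzero limit
would make $\varphi$ unbounded.
\item[(O4)] If $\varphi,\Theta$ are positive and definable and $\Theta\to\infty$
at an end, then
\[
\lim\frac{\varphi'/\varphi}{\Theta'/\Theta}=\lim\frac{\log\varphi}{\log\Theta}.
\]
The first limit exists by (O1), and l'H\^opital's rule applies.
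\end{itemize}

\begin{lemma}\label{lem:R}
Let $V$ be a definable loss. Then $R'(e)g(e)\le1$ near both ends, and
$\mu=\lim_{e\to\infty}e/R(e)$. If $\mu>0$, then $eR'(e)/R(e)$ has limits
$\rho_0\in[0,1/2]$ at $0$ and $\rho_\infty\in[0,1]$ at $\infty$. If
$0<\mu<\infty$, then $\rho_\infty=1$.
\end{lemma}

\begin{proof}
Pick $x\in S_e$ with $|x|=R(e)$. It is not interior to $S_e$, so $V(x)=e$. The
point $x_s=x-s\gV(x)/|\gV(x)|$ satisfies $V(x_s)=e-s|\gV(x)|+o(s)$ and
$R(V(x_s))\ge|x_s|\ge R(e)-s$. Letting $s\to0^+$ gives $R'(e)|\gV(x)|\le1$, so
$R'g\le1$.

Let $\lambda=\lim_{e\to\infty}R'(e)=\lim_{e\to\infty}R(e)/e\in[0,\infty]$. We
have just shown that $\mu\le1/\lambda$. Suppose $\lambda<\infty$, and use (O2)
to choose a definable curve with $V(x(e))=e$ and $|\gV(x(e))|=g(e)$. By (O3)
applied to $x(e)/e$, we have $x'=x/e+o(1)$. So
$1=\gV\cdot x'\le g(e)(\lambda+o(1))$, and $\mu\ge1/\lambda$.

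By (O4), $eR'/R$ has the same limits as $\log R/\log e$. Near $0$ we have
$c\sqrt e\le R(e)\le1$, because $V(x)=O(|x|^2)$. Near $\infty$, $R$ is
nondecreasing and $R(e)/e\to1/\mu$. The remaining claims follow.
\end{proof}

\subsection{Approximate Euler fields}

If $V$ is homogeneous of degree $1/\rho$, the field $Z(x)=\rho x$ satisfies
Euler's identity $\gV\cdot Z=V$. We now find a substitute for this field when
$V$ is tame. We use the following case of the main theorem of \cite{FS}.

\medskip\noindent
\textbf{Finiteness principle.} \emph{Let $\mathcal F$ assign a nonempty compact
convex subset of $\R^n$ to each point of a metric space. If the restriction of
$\mathcal F$ to every set of at most $2^n$ points has a $\lambda$-Lipschitz
selection, then $\mathcal F$ has a $c_n\lambda$-Lipschitz selection, where $c_n$
depends only on $n$.}

\begin{proposition}\label{prop:euler}
Let $V$ be a tame loss with $\mu>0$, and let $0<\eps<1$. There are smooth maps
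$Z_e:\R^n\to\R^n$ for $e>0$, a constant $C$, and a nondecreasing function
$K\ge1$ with $K(e)=o(e)$ as $e\to\infty$, such that on $S_e$
\begin{equation}\label{eq:euler}
\gV\cdot Z_e\ge V-\eps e,\qquad |Z_e|\le CR(e),\qquad \|DZ_e\|\le K(e),
\end{equation}
and, for all large $e$,
\begin{equation}\label{eq:radial}
|Z_e(x)-\rho_\infty x|\le\eps R(e)\qquad(x\in S_e).
\end{equation}
If $\Lambda$ has polynomial growth, $K$ can be taken constant.
\end{proposition}

\begin{proof}
Fix an end, and let $\rho$ be the corresponding limit in Lemma~\ref{lem:R}. Put
$\Theta(e)=1/e$ if the end is $0$, and $\Theta(e)=e\Lambda(e)$ if it is
$\infty$. In both cases $\Theta\to\infty$ and
\begin{equation}\label{eq:moderate}
\Lambda,\quad R,\quad 1/R,\quad 1/e\quad\text{are all }O(\Theta).
\end{equation}
Let $\kappa=e|\Theta'|/\Theta$. At $0$ we have $\kappa=1$. At $\infty$ we have
$\kappa=1+e\Lambda'/\Lambda\ge1$. This is $o(e)$, because $\Lambda'/\Lambda$ has
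a limit, which must equal $\lim(\log\Lambda)/e=0$. By (O4), $\kappa$ is bounded
if $\Lambda$ has polynomial growth.

For $x\in S_e$ consider the compact convex set
\[
\mathcal F_e(x):=\Big\{\zeta\in\R^n:\ |\zeta-\rho x|\le\tfrac\eps2R(e),\quad
\gV(x)\cdot\zeta\ge V(x)-\tfrac\eps2e\Big\}.
\]
Let $N=2^n$. For $\mathbf x=(x_1,\dots,x_N)\in S_e^N$, let
$\lambda(e,\mathbf x)\in[0,\infty]$ be the infimum of those $\lambda\ge0$ for
which there are $\zeta_i\in\mathcal F_e(x_i)$ with
\[
|\zeta_i-\zeta_j|\le\lambda\,\kappa(e)\,|x_i-x_j|\qquad\text{for all }i,j.
\]
We claim that $\lambda(e,\mathbf x)$ is bounded, uniformly in $\mathbf x$, for
$e$ near the end.

Suppose not. By (O1), the definable function
$\inf_{\mathbf x}(1+\lambda(e,\mathbf x))^{-1}$ tends to $0$. By (O2) there is a
definable tuple $\mathbf x(e)\in S_e^N$ that attains this infimum to within
$1/\Theta(e)$. Thus $\lambda(e,\mathbf x(e))\to\infty$. We contradict this using
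the vectors $\xi_i(e):=e\,x_i'(e)$. Applying (O3) to the bounded functions
$x_i/R$ and $V(x_i)/e$ gives
\begin{equation}\label{eq:curves}
\xi_i=\rho x_i+o(R),\qquad \gV(x_i)\cdot\xi_i=V(x_i)+o(e).
\end{equation}

Curves that are extremely close must be given the same vector. Write $i\sim j$
if $|x_i-x_j|=O(\Theta^{-m})$ for every integer $m$. This is an equivalence
relation. By (O1), each class has a representative whose value of $V$ is the
largest in the class for all $e$ near the end. Denote the representative of $i$
by $i^*$, and put $\zeta_i:=\xi_{i^*}$. By (\ref{eq:moderate}) and
(\ref{eq:curves}), $\zeta_i=\rho x_i+o(R)$ and
\[
\gV(x_i)\cdot\zeta_i\ \ge\ V(x_{i^*})-o(e)-\Lambda\,|x_i-x_{i^*}|\,|\xi_{i^*}|
\ \ge\ V(x_i)-o(e).
\]
So $\zeta_i\in\mathcal F_e(x_i)$ near the end.

If $i\sim j$, then $\zeta_i=\zeta_j$. Otherwise write $x_{i^*}-x_{j^*}=d\,\nu$,
with $d(e)>0$ and $|\nu(e)|=1$. By (O1) there is an $m$ with
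$\Theta^{-m}\le d\le2R=O(\Theta)$ near the end. Hence (O4) gives
$e|d'|=O(\kappa d)$, while (O3) gives $e\nu'\to0$. Since
$|x_i-x_j|=(1+o(1))d$, we obtain
\[
|\zeta_i-\zeta_j|\le e|d'|+d\,e|\nu'|=O(\kappa\,|x_i-x_j|).
\]
So $\lambda(e,\mathbf x(e))$ is bounded. This contradiction proves the claim.

In particular the sets $\mathcal F_e(x)$ are nonempty for $e$ near either end.
By the finiteness principle, $\mathcal F_e$ has a selection on $S_e$ with
Lipschitz constant $O(\kappa(e))$.

The remaining levels lie in a compact interval $[e_-,e_+]\subset(0,\infty)$. For
these take the field $M\gV$, where $M|\gV|^2\ge e_+$ on the compact set
$\{\eps e_-/2\le V\le e_+\}$. On $S_e$ this field is $M\Lambda(e_+)$-Lipschitz,
vanishes at $0$, and satisfies $\gV\cdot M\gV\ge V-\eps e/2$.

Finally, extend each field to $\R^n$ with the same Lipschitz constant
(Kirszbraun's theorem) and mollify it. This does not increase the Lipschitz
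constant. If the scale of mollification is small enough, depending on $e$, the
other inequalities persist with $\eps$ in place of $\eps/2$. Take
$K(e)=1+\sup_{e'\le e}\operatorname{Lip}(Z_{e'})$.
\end{proof}

\section{Filtered systems with inputs}

In (\ref{eq:filtered}) the filter state is $z\in\R^\ell$, and $\ell=0$ is
allowed. Throughout we write
\[
v:=\dot x=Hz+Jf,\qquad w:=B(x)u,\qquad Q:=|z|^2+|v|^2 .
\]

\begin{definition}
The filter $(F,G,H,J)$ is \emph{admissible} if:
\begin{itemize}
\item[(a)] it is strictly passive, in the sense that for some symmetric positive
definite $P$ and some $\sigma>0$,
\[
z^TP(Fz+Gf)\le f\cdot v-\sigma Q\qquad\text{for all }z,f;
\]
\item[(b)] its steady-state gain is the identity: $J-HF^{-1}G=I$.
\end{itemize}
\end{definition}

Setting $f=0$ in (a) shows that $F$ is Hurwitz, so (b) makes sense. The trivial
filter $v=f$ is admissible. So is the heavy ball filter $\tau\dot z=f-z$, $v=z$,
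with $P=\tau I$. More generally, by the Kalman--Yakubovich--Popov
lemma \cite{Kh}, one may apply to each coordinate a minimal realization of any
strictly positive real transfer function $T$ with $T(0)=1$. Stability of the
filter would not be enough: for $T(s)=(s+1)^{-2}$ and $V=kx^2/2$ with $k>2$,
system (\ref{eq:filtered}) is unstable.

Fix a loss and an admissible filter. Define the energy and the momentum by
\[
E:=V(x)+\tfrac12z^TPz,\qquad p:=-HF^{-1}z .
\]
Since $\gV=w-f$, properties (a) and (b) give, respectively,
\begin{equation}\label{eq:balance}
\dot E\le w\cdot v-\sigma Q\le-\frac\sigma2Q+\frac1{2\sigma}|w|^2,
\qquad\qquad \dot p=f-v=w-\gV-v .
\end{equation}
Here and below, differential relations hold for almost all $t$, and $c,C$ denote
positive constants that may change from line to line. We will also use
\begin{equation}\label{eq:p}
|p|\le C|z|\le C\sqrt E,\qquad E-V\le CQ .
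\end{equation}

\subsection{Input to state stability}

Inputs are measurable and essentially bounded. The energy is a size function on
$\X\times\R^\ell$, so by (\ref{eq:balance}) all solutions exist for all $t\ge0$.

\begin{definition}
System (\ref{eq:filtered}) is \emph{ISS} if there are $\beta\in\kl$ and
$\gamma\in\ki$ such that
\begin{equation}\label{eq:iss}
E(t)\le\beta(E(0),t)+\gamma(\|u\|_\infty)\qquad(t\ge0)
\end{equation}
for all initial states and all inputs. Its \emph{margin} is the supremum of
those $d>0$ for which (\ref{eq:iss}) holds for all initial states and all inputs
with $\|u\|_\infty\le d$, where $\beta,\gamma$ may depend on $d$. The margin is
$0$ if there is no such $d$.
\end{definition}

These notions do not change if $E$ is replaced by another size
function \cite{S22}. A positive margin is the small-disturbance ISS property
of \cite{CJS24}.

\subsection{ISS-Lyapunov functions}

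The first lemma is the usual Lyapunov argument, in the form that we need.

\begin{lemma}\label{lem:compare}
Suppose that $L(x,z)$ satisfies $E/2\le L\le3E/2$, and that away from the origin
it is $C^1$ and
\[
\dot L\le-A(E)+C|w|^2,
\]
where $A$ has a positive lower bound on each compact subset of $(0,\infty)$. If
$\liminf_{E\to\infty}A(E)>0$, the margin is positive. If $A(E)\to\infty$, the
system is ISS.
\end{lemma}

\begin{proof}
The function $\psi_0(s)=\inf_{E\ge2s/3}A(E)$ is positive and nondecreasing for
$s>0$. So $\psi(s)=(1+s)^{-1}\int_0^s\psi_0$ is of class $\kk$, is at most
$\psi_0$, and tends to $\liminf_{E\to\infty}A(E)$. We have
$\dot L\le-\psi(L)+C|w|^2$. If $2C\|w\|_\infty^2<\sup\psi$, then
$\dot L\le-\psi(L)/2$ whenever $L>\psi^{-1}(2C\|w\|_\infty^2)$. The comparison
principle gives
\[
L(t)\le\max\{\beta(L(0),t),\ \psi^{-1}(2C\|w\|_\infty^2)\},
\]
with $\beta\in\kl$ depending only on $\psi$. Since $B$ is bounded, both claims
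follow.
\end{proof}

For the rest of the paper, put $e_j=2^j$ for $j\in\mathbb Z$. Fix a smooth
partition of unity $(\phi_j)$ on $(0,\infty)$, with $\phi_j$ supported in
$(e_j/4,e_j)$ and $\sum_j|\phi_j'(E)|\le C/E$. Call $j$ \emph{active} at a state
if $e_j/4<E<e_j$. In that case $x\in S_{e_j}$.

\begin{lemma}\label{lem:lyap}
Suppose that for each $e>0$ there is a $C^1$ field $Z_e$ on $\X$ such that, on
$S_e$,
\[
\gV\cdot Z_e\ge V-e/8,\qquad |Z_e|\le M(e),\qquad \|DZ_e\|\le K(e),
\]
where $K\ge1$. Then there is a function $L$ with $E/2\le L\le3E/2$ which, away
from the origin, is $C^1$ and satisfies
\begin{equation}\label{eq:dissipation}
\dot L\le-c\inf_{E\le e\le4E}\min\Big\{\frac{e^2}{M(e)^2},\frac e{K(e)}\Big\}
+C|w|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $a_j=\min\{e_j^2/M(e_j)^2,\,e_j/K(e_j)\}\le e_j$ and
$Y_j=(a_j/e_j)Z_{e_j}$. For active $j$,
\[
|Y_j|^2\le a_j\le4E,\qquad \|DY_j\|\le1,\qquad
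\gV\cdot Y_j\ge\frac{a_j}{e_j}\Big(E-\frac{e_j}8\Big)-(E-V)\ge\frac{a_j}8-CQ .
\]
Put
\[
Y=\sum_j\phi_j(E)Y_j(x),\qquad a=\sum_j\phi_j(E)a_j,\qquad
\chi=p\cdot\sum_j\phi_j'(E)Y_j(x).
\]
By convexity $|Y|^2\le a$. By (\ref{eq:p}), $|p\cdot Y|\le CE$ and $|\chi|\le C$.
Define $L=E+\theta\,p\cdot Y$. For small $\theta>0$ we have $|L-E|\le E/2$ and
$|\theta\chi|\le1/2$. By (\ref{eq:balance}),
\begin{align*}
\dot L&=(1+\theta\chi)\dot E
+\theta\Big[Y\cdot(w-v)-\gV\cdot Y+p\cdot\sum_j\phi_j(E)\,DY_j\,v\Big]\\
&\le-\frac\sigma4Q+\frac1\sigma|w|^2
+\theta\Big[\sqrt a\,(|w|+|v|)-\frac a8+CQ\Big].
\end{align*}
Now $\sqrt a\,(|w|+|v|)\le a/16+8|w|^2+8Q$. Decrease $\theta$ so that the total
coefficient of $Q$ is negative. Then $\dot L\le-\theta a/16+C|w|^2$. Since $a$
is an average of the active $a_j$, this gives (\ref{eq:dissipation}).
\end{proof}

\section{Application to gradient systems}

\subsection{Filtered gradient flow is ISS}

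\begin{theorem}\label{th:iss}
Let $V$ be a proper loss, let the filter be admissible, and let $B$ be bounded
and locally Lipschitz. Then (\ref{eq:filtered}) is ISS in each of the following
cases:
\begin{itemize}
\item[(a)] $J$ is invertible;
\item[(b)] $V$ is $C^2$ and $\|\nabla^2V\|=o(|\gV|^2)$ as $V\to\infty$;
\item[(c)] $V$ is tame.
\end{itemize}
\end{theorem}

Case (a) contains the theorem of \cite{S22} and has essentially the same proof.
Case (b) includes $C^2$ losses with globally Lipschitz gradient. Its hypothesis,
and the field used in its proof, come from the work of Herzog and
Mattingly \cite{HM} on Langevin dynamics. The main case is (c).

\begin{proof}
(a) Here $|\gV|\le|f|+|w|\le C\sqrt Q+|w|$, so (\ref{eq:balance}) gives
\[
\dot E\le-c(|\gV|^2+|z|^2)+C|w|^2 .
\]
Since $|\gV|^2+|z|^2$ is a size function, Lemma~\ref{lem:compare} applies with
$L=E$.

(b) Let $\eta:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1/16]$ and to $1$
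on $[1/8,\infty)$. The fields $Z_e=e\,\eta(V/e)\,\gV/|\gV|^2$ satisfy the
hypotheses of Lemma~\ref{lem:lyap} with
\[
M(e)=e\max_{e/16\le V\le e}\frac1{|\gV|},\qquad
K(e)=\|\eta'\|_\infty+e\max_{e/16\le V\le e}\frac{\|\nabla^2V\|}{|\gV|^2}.
\]
Both functions are locally bounded on $(0,\infty)$ and are $o(e)$ at infinity.
So Lemma~\ref{lem:compare} applies, with $A\to\infty$.

(c) Use Proposition~\ref{prop:euler} with $\eps=1/8$, and Lemma~\ref{lem:lyap}
with $M=CR$. We have $e/K(e)\to\infty$, and $e/R(e)\to\mu=\infty$ by
Lemma~\ref{lem:R}. Again Lemma~\ref{lem:compare} applies, with $A\to\infty$.
\end{proof}

\begin{remark}
The standard fields $x$ and $\gV/|\gV|^2$ can both fail for a polynomial loss.
Let $V=x_1^4+(x_2-x_1^3)^2$. It is a proper loss, since $R(e)=O(e^{3/4})$ for
large $e$. On the curve $x_2=2x_1^3$ we have $x\cdot\gV=4x_1^4-2x_1^6\to-\infty$.
On the curve $x_2=x_1^3+2x_1/3$ we have $|\gV|=4|x_1|/3$ and
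$\|\nabla^2V\|\ge18x_1^4$, so (b) fails.
\end{remark}

\subsection{The margin does not depend on the filter}

\begin{theorem}\label{th:margin}
Let $V$ be a tame loss and $B=I$. For every admissible filter, the margin of
(\ref{eq:filtered}) equals
\[
\mu=\lim_{e\to\infty}\frac e{R(e)} .
\]
The system is ISS if and only if $V$ is a proper loss.
\end{theorem}

\begin{proof}
For each $x\in\X$, the state $(x,0)$ is an equilibrium for the constant input
$u=\gV(x)$. If $d>\mu$, there are such equilibria with $|u|\le d$ and arbitrarily
large energy, which is incompatible with (\ref{eq:iss}). So the margin is at
most $\mu$. This settles the case $\mu=0$, and Theorem~\ref{th:iss} settles
$\mu=\infty$.

Suppose $0<d<\mu<\infty$. The proof of Theorem~\ref{th:iss}(c) now gives
$\liminf A>0$. Hence (\ref{eq:iss}) holds for $\|u\|_\infty\le d_0$, for some
$d_0>0$. We will show that there are $\beta_1\in\kl$ and $E_2$ such that
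\begin{equation}\label{eq:practical}
E(t)\le\beta_1(E(0),t)+E_2\qquad\text{whenever }\|u\|_\infty\le d .
\end{equation}
This suffices, because $E_2\le(E_2/d_0)\|u\|_\infty$ for the inputs not already
covered.

By Lemma~\ref{lem:R}, $R(e)\sim e/\mu$ and $\rho_\infty=1$. Take the fields of
Proposition~\ref{prop:euler} for a small $\eps$, to be chosen below, and put
\[
Z=\sum_j\phi_j(E)Z_{e_j}(x),\qquad D=\sum_j\phi_j(E)DZ_{e_j}(x),\qquad
\chi=p\cdot\sum_j\phi_j'(E)Z_{e_j}(x).
\]
The following estimates hold for $E\ge E_1$, where $E_1$ depends on $\eps$ but
the constants $C$ do not. From (\ref{eq:euler}), (\ref{eq:radial}) and
(\ref{eq:p}),
\begin{gather*}
|x|\le R(E)\le(1+\eps)E/\mu,\qquad |Z-x|\le\eps R(4E)\le C\eps E,\qquad
|\chi|\le C\sqrt E\le\eps E/2,\\
\gV\cdot Z\ge(1-4\eps)E-CQ,\qquad |p\cdot Dv|\le CK(4E)\,Q .
\end{gather*}
Consider the function
\[
U:=\tfrac12|x|^2+p\cdot Z+\tfrac\eps2E^2 .
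\]
Since $|p\cdot Z|\le CE^{3/2}$, we have $\eps E^2/4\le U\le CE^2$. By
(\ref{eq:balance}),
\[
\dot U=(x-Z)\cdot v+Z\cdot u-\gV\cdot Z+p\cdot Dv+(\eps E+\chi)\dot E .
\]
For $|u|\le d$, and using $K(4E)=o(E)$ in the third line, the terms satisfy
\begin{align*}
(x-Z)\cdot v&\le C\eps E|v|\le\tfrac18\eps\sigma EQ+C\eps E,\\
Z\cdot u&\le(d/\mu+C\eps)E,\\
-\gV\cdot Z+p\cdot Dv&\le-(1-4\eps)E+\tfrac18\eps\sigma EQ,\\
(\eps E+\chi)\dot E&\le-\tfrac14\eps\sigma EQ+\eps Ed^2/\sigma .
\end{align*}
The terms in $Q$ cancel in the sum, and we get
\[
\dot U\le-(1-d/\mu-C\eps)E .
\]

Fix $\eps$ so that the bracket is positive. Then $\sqrt U$ is comparable to $E$,
and decreases at least at a fixed positive rate, as long as $E\ge E_1$. Apply
this from time $0$, or from the last time before $t$ at which $E=E_1$. With
constants that now depend on $\eps$, we find
\[
E(t)\le C\max\{E(0)-ct,\ E_1\}.
\]
Since $s-ct\le s\exp(-ct/s)$ for $s>0$, this proves (\ref{eq:practical}).
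\end{proof}

\subsection{The asymptotic gain}

Let $B=I$. The \emph{asymptotic gain} $\Gamma(r)$ is the supremum of
$\limsup_{t\to\infty}E(t)$ over all initial states and all inputs with
$\|u\|_\infty\le r$. For the gradient flow it equals
\[
\Gamma_0(r):=\sup\{V(x):|\gV(x)|\le r\}.
\]
This follows from the equilibria used above and from
$\dot V\le-|\gV|(|\gV|-r)$.

\begin{theorem}\label{th:gain}
Let $V$ be a proper loss that is definable in a polynomially bounded o-minimal
structure, and let $B=I$. For every admissible filter there is a constant $C$
such that
\[
\Gamma_0(r)\le\Gamma(r)\le C\big(\Gamma_0(r)+r^2\big)\qquad\text{for all }r>0 .
\]
For the heavy ball (\ref{eq:hb}), with $E=V+\tau|\dot x|^2/2$, also
$\Gamma(r)\ge\tau r^2/2$.
\end{theorem}

\begin{proof}
The equilibria give $\Gamma\ge\Gamma_0$. For the upper bound, we first check
that
\begin{equation}\label{eq:Rg}
\min\{e^2/R(e)^2,\ e\}\ge c\min\{g(e)^2,\ e\}\qquad(e>0).
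\end{equation}
Near an end where $\rho>0$, Lemma~\ref{lem:R} gives
$g\le1/R'\le2e/(\rho R)$. Polynomial boundedness gives $V(x)\ge|x|^m$ near $0$
for some $m$, so $\rho_0>0$. If $\rho_\infty=0$, then $R^2\le e$ for large $e$.
On compact subintervals of $(0,\infty)$ the left side is at least $ce$. This
proves (\ref{eq:Rg}).

Use Proposition~\ref{prop:euler}, in which $K$ is now constant, and
Lemma~\ref{lem:lyap}. By (\ref{eq:dissipation}) and (\ref{eq:Rg}), there is a
$C_1\ge1$ such that $\dot L\le-r^2$ whenever $|u|\le r$ and
\[
E>e_*:=\max\{\Gamma_0(C_1r),\ C_1^2r^2\}.
\]
Hence $\limsup L\le3e_*/2$, and $\Gamma(r)\le3e_*$. The function $\Gamma_0$ is
finite, positive, nondecreasing and definable. By polynomial boundedness and
(O4), $r\Gamma_0'/\Gamma_0$ is bounded near both ends. Therefore
$\Gamma_0(C_1r)\le C\Gamma_0(r)$ for all $r>0$, and the upper bound follows.

For the heavy ball, let $u$ be the projection of $2v$ on the ball of radius $r$,
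and start away from the origin. The closed loop is locally Lipschitz and has an
equilibrium at the origin, so $E(t)>0$ for all $t$. Moreover,
\[
\dot E=|v|\big(\min\{2|v|,r\}-|v|\big).
\]
Suppose $\limsup E<\tau r^2/2$. Then eventually $|v|\le r'<r$, so $E$ is
eventually nondecreasing and has a positive limit. On the $\omega$-limit set $E$
is constant. This forces $v\equiv0$ there, hence $\gV=0$ and $E=0$, a
contradiction.
\end{proof}

\subsection{An example: LQR problem}

Consider the continuous-time linear quadratic regulator for a stabilizable
system, with positive definite weights and identity initial covariance. Let $\X$
be the set of stabilizing feedback matrices, and let $V$ be the cost minus its
optimal value. The set $\X$ is semialgebraic by the Routh--Hurwitz criterion,
and $V$ is rational by Cramer's rule. It is known that $V$ is coercive, has a
unique minimizer, and satisfies $|\gV|\ge\alpha(V)$ for some
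$\alpha\in\kk$ \cite{CJS24}. So, after a translation, $V$ is a tame loss with
$\mu>0$. Its gradient is in general not globally Lipschitz.

By Theorem~\ref{th:margin}, policy gradient with any admissible filter is
small-disturbance ISS, from all stabilizing initial gains and all filter states.
Its margin is exactly that of the gradient flow. In particular, the mass in
(\ref{eq:hb}) has no effect on the margin.

For the scalar example of \cite{S22} with $b>0$, the cost is
$(k^2+1)/(2(bk-1))$ on $\{bk>1\}$, and the margin is $1/(2b)$ for every
admissible filter. The margin is finite because this cost is not a proper loss;
see \cite{S25}.

\section{Failure of ISS for the heavy ball}

We now show that Theorem~\ref{th:iss} is false if none of (a), (b), (c) is
assumed.

\begin{theorem}\label{th:counter}
For every $h\in\ki$ there is a $C^\infty$ proper loss $V$ on $\R^2$ with
\[
|\gV|^2\ge cV,\qquad \|\nabla^2V\|\le C\big(1+h(V)|\gV|^2\big),
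\]
such that the heavy ball (\ref{eq:hb}) has margin $0$ for every $\tau>0$.
\end{theorem}

The construction inserts small copies of one potential into a quadratic loss.

\begin{lemma}\label{lem:trap}
There is a smooth function $W(\zeta)$ on $\R^2$, without critical points and
equal to $\zeta_2$ for $|\zeta|\ge1/2$, such that $\ddot q=-\nabla W(q)$ has a
periodic solution in $\{|\zeta|\le1/2\}$.
\end{lemma}

\begin{proof}
Use the coordinates $y=\zeta_1$, $s=\zeta_2+\zeta_1^2/2$, which have Jacobian
$1$. Let
\[
\Phi=(\Phi_1,\Phi_2)=\big(y-ys,\ (1-2y^2)s+y^4/2\big).
\]
On the arc $\{s=0,\ |y|\le1\}$ we have $\nabla_\zeta\Phi_2=(y,1-2y^2)$. The curve
$q(t)=(\cos t,-\frac12\cos^2t)$ runs along this arc, and
$\ddot q=(-\cos t,\cos2t)=-\nabla\Phi_2(q)$.

On the arc, $\Phi$ is injective and has Jacobian $1-2y^2+2y^4>0$. So $\Phi$ is an
orientation-preserving embedding of a thin closed ellipse, in the coordinates
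$(y,s)$, that contains the arc in its interior. By the disc theorem
\cite[Chapter 8]{Hi}, an orientation-preserving embedding of a smooth closed
disc in $\R^2$ extends to a diffeomorphism of $\R^2$ that is the identity
outside a compact set. Let $W$ be the second component of this extension. It has
no critical points, equals $\zeta_2$ outside a compact set, and equals $\Phi_2$
near the arc. Finally, replace $W$ by $\lambda W(\zeta/\lambda)$ and $q$ by
$\lambda q(t/\sqrt\lambda)$, with $\lambda>0$ small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:counter}]
Let $\eta$ be a smooth function supported in the open unit disc and equal to $1$
for $|\zeta|\le3/4$. For integers $j\ge j_0$ put $b_j=(0,j)$ and
$\delta_j=1/(j\,h(j))$. For large $j_0$ the closed discs with centers $b_j$ and
radii $\delta_j$ are disjoint. Let $V(x)=|x|^2/2$ outside these discs. On the
$j$th disc let
\[
V(b_j+\delta_j\zeta)=\frac{j^2}2+j\delta_jW(\zeta)
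+\frac{\delta_j^2}2\big(1-\eta(\zeta)\big)|\zeta|^2,\qquad|\zeta|\le1 .
\]
The two formulas agree near $|\zeta|=1$, so $V$ is smooth. On the $j$th disc,
\[
V=j^2/2+O(1),\qquad \gV=j\nabla W(\zeta)+O(\delta_j),\qquad
\nabla^2V=O(j/\delta_j)=O(j^2h(j)).
\]
Since $|\nabla W|$ has a positive lower bound, for large $j_0$ the function $V$
is a proper loss and satisfies the two stated inequalities.

Fix $\tau>0$. Let $q$ be the solution in Lemma~\ref{lem:trap}, and put
\[
x_j(t)=b_j+\delta_j\,q(\omega_jt),\qquad \omega_j=\sqrt{j/(\tau\delta_j)} .
\]
Then $\tau\ddot x_j=-j\nabla W(q)=-\gV(x_j)$. So $x_j$ is a periodic solution of
(\ref{eq:hb}) for the input $u_j=\dot x_j$, and
\[
\|u_j\|_\infty=\delta_j\omega_j\|\dot q\|_\infty
=\frac{\|\dot q\|_\infty}{\sqrt{\tau h(j)}}\to0,
\qquad \min_tV(x_j(t))\to\infty .
\]
If the margin were positive, letting $t\to\infty$ in (\ref{eq:iss}) would give
$\min_tV(x_j(t))\le\gamma(\|u_j\|_\infty)$ for large $j$, which is impossible.
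\end{proof}

For $h(s)=s$ the function $\Lambda$ of this loss has polynomial growth. So
definability cannot be omitted from the definition of tameness. Since $h$ may
grow arbitrarily slowly, the power $|\gV|^2$ in Theorem~\ref{th:iss}(b) is also
the best possible.

\section{Discussion}

The relation between gradient inequalities and ISS for first order flows was
developed in \cite{S22,CJS24} and is surveyed in \cite{S25}. Discrete-time
versions are in \cite{CJSB}. Phi-Dung and Nguyen \cite{PN} compute an exact local
robustness radius for first order subanalytic systems, under perturbations
proportional to the state. Their identity between a slope modulus and a growth
modulus is a local analogue of the formula for $\mu$ in Lemma~\ref{lem:R}. For
second order flows, besides \cite{CJS25,HM}, convergence rates of the heavy ball
under the Polyak--\L{}ojasiewicz inequality are given in \cite{AGV}, and
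perturbation estimates with Hessian-driven damping in \cite{AMT}.

Pairing the momentum with a vector field is the classical virial method. Fields
satisfying an Euler-type inequality were used by Chetaev and by
Palamodov \cite{Pa} in work on the converse of the Lagrange--Dirichlet theorem.
The recent preprint \cite{LD} establishes that converse for potentials that are
locally definable in a polynomially bounded structure. Those results concern
conservative motion near an equilibrium. Here the fields are needed on all
sublevel sets, and the exact margin depends on their being nearly radial, as in
(\ref{eq:radial}).

Several questions remain. We do not know whether the condition
$\log\Lambda(e)=o(e)$ can be dropped for definable losses. As it stands, it
excludes logarithmic barriers. The margin is explicit, but our proof gives no
values for the constants in the transient and gain estimates. It would also be
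useful to know which discretizations of (\ref{eq:filtered}) keep the margin
$\mu$.

\end{document}
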